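# The Capacity of Passive Designs for Demand Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The System Perspective Design (SPD) of Bušić and Meyn constructs randomized controllers for a finite-state load so that every linearization of the aggregate is passive. This paper asks how much flexibility survives: *which steady-state power levels can a passive design reach?* For loads without exogenous randomness, the answer depends on how the load is sampled.

(i) Suppose that the nominal transition matrix has positive diagonal, as under geometric sampling, and that the controller may vary the sampling rate. Then nothing need be lost. A new ODE design satisfies the passivity bound of the SPD and reaches every level strictly between the minimum and maximum power.

(ii) The SPD does not share this property. For each $M>1$ there is an open set of twelve-state models with positive diagonal on which it covers at most a fraction $1/M$ of the feasible range. The cause is an oscillation of its ODE, governed by the hypercycle equation.

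(iii) If the sampling rate is fixed, or there is no sampling, then there are three-state loads for which *every* passive design covers only an arbitrarily small fraction of the feasible range.

## 1 Introduction

A grid operator who uses flexible loads to offset renewable generation cares about two things. The aggregate should be easy to control, and its power consumption should be adjustable over a wide range. This paper concerns the extent to which these goals are compatible.

### 1.1 Demand dispatch and capacity

In the architecture of [1], [4], a scalar $\zeta$ is broadcast to a population of loads. Each load then moves on a finite state space $\mathsf X$ according to a transition matrix $P_\zeta$. Two constructions of this family are given in [1].

The Individual Perspective Design (IPD) maximizes $\zeta\pi(U)-K(P\|P_0)$. Here $U$ is power consumption, $\pi$ is invariant for $P$, and $K\ge0$ is the relative entropy rate. The resulting mean power $\bar U_\zeta$ satisfies $\zeta\bar U_\zeta\ge\zeta\pi(U)-K(P\|P_0)$ for every competitor $P$. Hence the IPD approaches both ends of the feasible range as $\zeta\to\pm\infty$. It carries no general guarantee of passivity.

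The SPD guarantees passivity. However, it is specified only through an ODE, with no optimization problem to indicate where the solution goes.

### 1.2 Mean-field model

The aggregate is modeled by $\mu_{t+1}=\mu_tP_{\zeta_t}$, with output $\mu_t(U)$. Let $\pi_\zeta$ be the invariant pmf of $P_\zeta$, and put
$$
\bar U_\zeta=\pi_\zeta(U),\qquad \tilde U_\zeta=U-\bar U_\zeta,\qquad \sigma_\zeta^2=\pi_\zeta(\tilde U_\zeta^2).
$$
A dot denotes $d/d\zeta$, and the subscript $\zeta$ is often dropped. The delay-free transfer function of the linearization at $\zeta$ is [1, Prop. 3.1]
$$
G_\zeta^+(z)=\sum_{k\ge0}B_\zeta P_\zeta^k\tilde U_\zeta\,z^{-k},\qquad B_\zeta=\pi_\zeta\dot P_\zeta . \tag{1}
$$
The family is called *passive* if $\operatorname{Re}G_\zeta^+\ge0$ on the unit circle for every $\zeta$. The SPD achieves the stronger bound
$$
2\operatorname{Re}G_\zeta^+(z)\ge\sigma_\zeta^2,\qquad |z|=1 . \tag{2}
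$$
The *range* of the family is the set of values taken by $\bar U_\zeta$.

### 1.3 Contributions

All results concern loads without exogenous randomness, which is also the setting of the passivity theorem in [1].

(i) *A passive design with full range.* If $P_0$ has positive diagonal, the design of Theorem 2.1 satisfies (2) and has range $(\min U,\max U)$, for every nonconstant $U$. Reversibility is not needed. The solution exists for all real $\zeta$ under a connectivity condition on the extreme states, which holds for the pool pump.

(ii) *Sharp growth.* Under that condition, the smallest nonzero transition probability is at least the reciprocal of a tower of $|\mathsf X|-1$ exponentials in $\zeta$. This height cannot be reduced by any design that, like the SPD, has $B=\pi\tilde U$ (Proposition 2.2).

(iii) *Failure of the SPD.* Even with positive diagonal, the SPD can exist for all $\zeta\ge0$ and converge to a power level far below the maximum (Theorem 2.3).

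(iv) *Limits on all designs.* A single zero on the diagonal rules out (2) on $[0,\infty)$ for suitable $U$. With a fixed sampling rate, passivity can cost almost the entire range (Theorem 2.4).

### 1.4 Prior work

Passivity of the linearization was proved in [2] for the optimal design with a reversible nominal model in continuous time. The closest result to the present one is [1, Thm. 2.3], which removes reversibility through the SPD. Its proof is pointwise in $\zeta$, and addresses neither the interval of existence nor the range. The ODE theory in [3] concerns optimal designs. In [5] a myopic design is used with a fixed sampling rate, and the minimum phase property is observed numerically. I know of no earlier result on the range of passive designs for non-reversible loads.

Three ingredients are borrowed.

- The power spectral density argument for (2) is from [1], [2].
- Rescaling jump rates by a function of the destination is a case of the perturbations studied by Diezemann [6]. The response formula of Maes and Wynants [7, eq. (20)] contains the continuous-time counterpart of Proposition 3.2 below, at a single operating point. The contribution here is the global analysis of the resulting flow.
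- The counterexample for the SPD uses the hypercycle of Eigen and Schuster [8], and the stable periodic orbit obtained by Hofbauer, Mallet-Paret and Smith [9].

Section 2 defines the designs and states the results. Section 3 analyzes the linearization and proves the positive result. Section 4 contains the examples that prove the negative results, and Section 5 concludes.

## 2 Design

### 2.1 Assumptions and notation

The nominal matrix $P_0$ is irreducible and aperiodic on $d\ge2$ states. The function $U$ is nonconstant, and $\Delta=\max U-\min U$.

A *design* is a $C^1$ family $\{P_\zeta\}$, indexed by an open interval containing $0$, in which each matrix has the same zero entries as $P_0$. Equivalently, $P_\zeta(x,x')$ is proportional to $P_0(x,x')e^{h_\zeta(x,x')}$, as in [1]. It is a *covariance design* if
$$
B_\zeta(x)=\pi_\zeta(x)\tilde U_\zeta(x)\qquad\text{for all }x,\zeta . \tag{3}
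$$

The adjoint of $P$ is $P^\dagger(x,x')=\pi(x')P(x',x)/\pi(x)$. The $k$-fold iterate of the exponential is denoted $\exp_k$.

A set of states is *rooted* if it contains a state from which all its other states can be reached without leaving the set. Singletons are rooted. So is any proper subset that can be entered through only one state.

### 2.2 Full Range Design

The matrix $P_0$ has positive diagonal exactly when it has the geometric sampling form $(1-\gamma)I+\gamma S_0$ with $\gamma\in(0,1)$. Assume this, and let $D$ be $P_0$ with its diagonal replaced by zero. The row sums of $D$ are at most $\gamma$.

Choose $p\ge1$ so large that $\beta:=d^{1/p}<1/\gamma$, and let
$$
\mathcal M=\Big\{g:\mathsf X\to(0,\infty)\ :\ \sum_x g(x)^p=d\Big\}.
$$
Each $g\in\mathcal M$ satisfies $1\le\max g\le\beta$. It defines a transition matrix with positive diagonal:
$$
P^g(x,x')=P_0(x,x')g(x')\quad(x'\ne x),\qquad P^g(x,x)=1-Dg(x). \tag{4}
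$$

**FRD solution.** Given $g\in\mathcal M$, let $\pi$ be invariant for $P^g$, and let $H$ be the unique solution to
$$
H-P^gH=U-\pi(U),\qquad \sum_x g(x)^pH(x)=0 .
$$
The Full Range Design (FRD) is $P_\zeta=P^{g_\zeta}$, where $\dot g=gH$ and $g_0\equiv1$.

The vector field is smooth and tangent to $\mathcal M$, so there is a maximal solution on an interval $(\zeta_-,\zeta_+)$. The equation for $H$ is Poisson's equation, as in the IPD. The difference is that in (4) the diagonal absorbs the normalization of each row.

**Theorem 2.1.** *Suppose that $P_0$ has positive diagonal. Then the FRD has the following properties.*

*(i) It is a covariance design and satisfies (2). Moreover, $P_\zeta(x,x')\le\beta P_0(x,x')$ for $x\ne x'$.*

*(ii) The map $\zeta\mapsto\bar U_\zeta$ is an increasing bijection from $(\zeta_-,\zeta_+)$ onto $(\min U,\max U)$. On this interval,*
$$
\max U-\bar U_\zeta<1/\zeta\quad(\zeta>0),\qquad \bar U_\zeta-\min U<1/|\zeta|\quad(\zeta<0).
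$$

*(iii) If the set of maximizers of $U$ is rooted, then $\zeta_+=\infty$. In this case there is a constant $C$ such that every nonzero entry of $P_\zeta$ is at least $1/\exp_{d-1}(C\zeta)$ for large $\zeta$. The corresponding statements hold for negative $\zeta$ if the set of minimizers is rooted.*

Since $\beta$ can be taken arbitrarily close to one, no switching probability need rise appreciably above its nominal value.

A change of parameter with positive derivative multiplies $G^+_\zeta$ by a positive number. Hence, even without rootedness, the FRD yields a strictly positive-real design on all of $\mathbb R$ with full range. Rootedness serves to retain the particular margin in (2) on the whole line.

The height of the tower in (iii) is optimal among covariance designs.

**Proposition 2.2.** *Let $P_0(i,i)=P_0(i,i+1)=1/2$ on the cycle $\{1,\dots,d\}$, and let $U$ be the indicator of state $1$. For every covariance design defined for all $\zeta\ge0$, there is $c>0$ such that $P_\zeta(1,2)\le1/\exp_{d-1}(c\zeta)$ for large $\zeta$.*

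### 2.3 System Perspective

The SPD of [1] is defined by
$$
P_\zeta(x,x')=\frac{P_0(x,x')g_\zeta(x')}{P_0g_\zeta(x)},\qquad \dot g=gH,\qquad H-P^\dagger PH=\tilde U, \tag{5}
$$
with $g_0\equiv1$. The additive constant in $H$ does not affect $P_\zeta$.

The construction requires $P_0^\dagger P_0$ to be irreducible. This is automatic for positive diagonal, since $P^\dagger P(x,x')\ge P(x,x)P(x,x')$. By [1, Prop. 3.2], the SPD is a covariance design. It therefore has the same linearization as the FRD at $\zeta=0$, but its range can be very different.

**Theorem 2.3.** *Let $M>1$. There is a strongly connected graph on twelve states with a loop at every state, and a function $U$ with values $0,1,M$, with the following property. For a nonempty relatively open set of nominal matrices on this graph, the SPD exists for all $\zeta\ge0$ and*
$$
\bar U_\zeta\uparrow1\qquad\text{as }\zeta\to\infty .
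$$
*Thus the range of the SPD is contained in $(0,1)$, while that of the FRD is $(0,M)$.*

### 2.4 Geometric sampling

Two forms of geometric sampling are proposed in [1]. In the first, $P_0$ itself is transformed, so that the sampling rate depends on the state and on $\zeta$. The FRD is of this kind. In the second the rate is fixed:
$$
P_\zeta=(1-\gamma)I+\gamma S_\zeta, \tag{6}
$$
where $\{S_\zeta\}$ is a design for $S_0$. The value $\gamma=1$ corresponds to no sampling. Theorem 2.1 does not extend to these settings.

**Theorem 2.4.**

*(i) Suppose that $P_0(x,x)=0$ for some $x$, and that $U(x')<\bar U_0$ for all $x'\ne x$. Then no design satisfies (2) for all $\zeta\ge0$.*

*(ii) For each $M>3$ there is a three-state matrix $S_0$, and a function $U$ with values $0,1,M$, such that the following holds for every $\gamma\in(0,1]$. Designs of the form (6) can reach any mean power in $\big(\tfrac12,\tfrac{M+1}3\big)$. However, every passive design of this form has $\bar U_\zeta<2$ for all $\zeta$.*

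The condition on $U$ in (i) holds for all functions close to the indicator of $x$, including injective ones. Combined with Theorem 2.1, this gives a characterization: *a design satisfying (2) on $\mathbb R$ exists for every injective $U$ if and only if $P_0$ has positive diagonal.*

## 3 Linearized Mean-Field Model

### 3.1 Transfer function

**Lemma 3.1.** *For any design, $\frac{d}{d\zeta}\bar U_\zeta=G^+_\zeta(1)$, and $B_\zeta U$ is the average of $\operatorname{Re}G^+_\zeta$ over the unit circle. For a covariance design, the following also hold.*

*(i) The bound (2) is satisfied, so that $\bar U_\zeta$ is strictly increasing.*

*(ii) If $x$ is the only state other than $x'$ with $P_0(x,x')>0$, then*
$$
\frac{d}{d\zeta}\log\frac{\pi(x')}{\pi(x)}=\frac{\tilde U(x')}{1-P(x',x')}. \tag{7}
$$

*Proof.* Differentiating $\pi P=\pi$ gives $\dot\pi(I-P)=B$. The entries of $\dot\pi$ sum to zero, so $\dot\pi=\sum_kBP^k$ and $\dot\pi U=G^+(1)$. The average of (1) over the circle is its constant term, $B\tilde U=BU$.

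For (i) we repeat the argument of [1]. Under (3), $BP^k\tilde U$ is the stationary autocovariance of $U$ at lag $k$. Hence $2\operatorname{Re}G^+-\sigma^2$ is a power spectral density, and is nonnegative.

For (ii), the $x'$ component of $\dot\pi(I-P)=B$ reads
$$
\dot\pi(x')[1-P(x',x')]-\dot\pi(x)P(x,x')=\pi(x')\tilde U(x').
$$
Divide by $\pi(x')[1-P(x',x')]=\pi(x)P(x,x')$. ∎

**Proposition 3.2.** *The FRD is a covariance design.*

*Proof.* By (4), $\dot P(x',x)=P(x',x)H(x)$ for $x'\ne x$, and the rows of $\dot P$ sum to zero. Therefore
$$
B(x)=H(x)\sum_{x'\ne x}\pi(x')P(x',x)-\pi(x)\sum_{x'\ne x}P(x,x')H(x').
$$
By invariance, the first sum equals $\pi(x)[1-P(x,x)]$. Hence $B(x)=\pi(x)[H(x)-PH(x)]=\pi(x)\tilde U(x)$. ∎

### 3.2 The range of the FRD

Replacing $(U,\zeta)$ by $(-U,-\zeta)$ leaves the ODE unchanged, so it suffices to consider $0\le\zeta<\zeta_+$. The analysis uses a ratio and a clock at each state:
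$$
\rho_\zeta(x)=\frac{Dg_\zeta(x)}{g_\zeta(x)}>0,\qquad \tau_\zeta(x)=\int_0^\zeta\frac{dt}{g_t(x)}\ \ge\ \frac\zeta\beta .
$$
By Poisson's equation,
$$
\dot\rho(x)=\frac1{g(x)}\sum_{x'\ne x}P(x,x')[H(x')-H(x)]=-\tilde U(x)\,\dot\tau(x). \tag{8}
$$
Thus $\rho$ decreases at a state whose power is above the mean, and it must remain positive. To exploit this, we show that no clock stops.

**Lemma 3.3.** *For every $x$, $\tau_\zeta(x)\to\infty$ as $\zeta\uparrow\zeta_+$.*

*Proof.* Call $(x,x')$ an edge if $D(x,x')>0$, and let $\lambda$ be the smallest positive entry of $D$. On each edge,
$$
\lambda g(x')\le Dg(x)=\rho(x)g(x). \tag{9}
$$
Since $\rho_0\le\gamma<1$, equation (8) gives $\rho(x)\le1+\Delta\tau(x)$. Then (9) implies
$$
\dot\tau(x)\le\lambda^{-1}[1+\Delta\tau(x)]\,\dot\tau(x').
$$
On integrating, we obtain for each edge
$$
\rho(x)\le1+\Delta\tau(x)\le\exp\big(\Delta\tau(x')/\lambda\big). \tag{10}
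$$
By irreducibility, either all the clocks diverge or all are bounded.

Suppose that they are bounded. Then $\zeta_+<\infty$ because $\tau\ge\zeta/\beta$, and $\rho$ is bounded by (10). Apply (9) along a path from any state to a maximizer of $g$. Since $\max g\ge1$, this bounds $g$ away from zero. The solution therefore remains in a compact subset of $\mathcal M$, contradicting the maximality of $\zeta_+$. ∎

**Proof of Theorem 2.1.** Part (i) follows from Proposition 3.2, Lemma 3.1 and the bound $g\le\beta$.

For (ii), let $x^*$ maximize $U$. Integrating (8) and using the monotonicity of $\bar U$ gives
$$
\gamma>\rho_0(x^*)-\rho_\zeta(x^*)=\int_0^\zeta(\max U-\bar U_t)\,d\tau_t(x^*)\ \ge\ (\max U-\bar U_\zeta)\,\tau_\zeta(x^*).
$$
By Lemma 3.3, $\bar U_\zeta\to\max U$ as $\zeta\uparrow\zeta_+$. Also $\max U-\bar U_\zeta<\beta\gamma/\zeta<1/\zeta$.

For (iii), let $\mathsf X^*$ be the set of maximizers and $x^*$ a root. If $x\notin\mathsf X^*$, then $\tilde U(x)$ has a negative limit, so $\rho(x)\to\infty$ by (8) and Lemma 3.3. On the other hand, $\rho\le\gamma$ at any maximizer of $g$. Hence the maximum of $g$ is eventually attained in $\mathsf X^*$.

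On $\mathsf X^*$ the function $\rho$ decreases, so $\rho\le1$ there. Apply (9) along a path within $\mathsf X^*$ from $x^*$ to a maximizer of $g$. This shows that eventually $g(x^*)\ge\lambda^d$, so $1/g_\zeta(x^*)$ is bounded on $[0,\zeta_+)$. Since $\tau(x^*)$ diverges, $\zeta_+=\infty$.

Finally, let $(x,x')$ be an edge, and suppose that $1/g_\zeta(x')\le E(\zeta)$ for a nondecreasing function $E$. Then (9) and (10) give
$$
1/g_\zeta(x)\le\lambda^{-1}E(\zeta)\exp\big(\Delta\zeta E(\zeta)/\lambda\big).
$$
At $x^*$ we may take $E$ constant. By induction, if there is a path of length $k\ge1$ from $x$ to $x^*$, then $1/g_\zeta(x)\le\exp_k(C_k\zeta)$ for large $\zeta$. Every state has a path to $x^*$ of length at most $d-1$, and the diagonal of $P_\zeta$ is at least $1-\beta\gamma$. The bound follows. ∎

## 4 Examples

### 4.1 Pools and cycles

The pool pump of [1, Sec. 4.1] is geometrically sampled. Its on-states are entered only through $(\oplus,1)$, and its off-states only through $(\ominus,1)$, so both sets are rooted. The FRD therefore exists on $\mathbb R$, satisfies (2), and attains every duty cycle in $(0,1)$.

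**Proof of Proposition 2.2.** Let $L_i=1/P_\zeta(i,i+1)>1$, so that $\pi(i)$ is proportional to $L_i$. For $2\le i\le d$ and $\zeta\ge0$, equation (7) gives
$$
\frac{d}{d\zeta}\log\frac{L_{i-1}}{L_i}=\bar U_\zeta L_i\ge\frac{L_i}d .
$$
The $L_i$ are equal at $\zeta=0$, and hence
$$
L_{i-1}(\zeta)\ge\exp\Big(\frac1d\int_0^\zeta L_i(t)\,dt\Big).
$$
In particular, $L_{d-1}\ge e^{\zeta/d}$. If $L_i\ge\exp_k(c\zeta)$ for large $\zeta$, then restricting the integral to $[\zeta/2,\zeta]$ gives $L_{i-1}\ge\exp_{k+1}(c\zeta/2)$ for large $\zeta$. The bound on $L_1$ follows by induction. ∎

### 4.2 Loads that cannot wait

**Proof of Theorem 2.4.** For (i), let $c=\bar U_0-\max_{x'\ne x}U(x')>0$. The chain cannot be at $x$ twice in succession, so $\pi_\zeta(x)\le1/2$. Under (2) the mean $\bar U_\zeta$ increases, and therefore $\sigma_\zeta^2\ge c^2/2$ for $\zeta\ge0$. By Lemma 3.1, $\frac d{d\zeta}\bar U_\zeta\ge c^2/4$. This is impossible beyond $\zeta=4\Delta/c^2$.

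For (ii), consider a device that must shut down for one step before each burst of high power. Its states are $a,w,b$, with $U(a)=1$, $U(w)=0$ and $U(b)=M$. In this order,
$$
S=\begin{pmatrix}1-q&q&0\\1-s&0&s\\1&0&0\end{pmatrix},\qquad q,s\in(0,1).
$$
The nominal values are $q_0=e^{-M}/M$ and $s_0=1/2$.

The invariant pmf of (6) is proportional to $(1,q,qs)$. The mean power tends to $1/2$ as $(q,s)\to(1,0)$, and to $(M+1)/3$ as $(q,s)\to(1,1)$. All intermediate values are thus feasible.

For a passive design, Lemma 3.1 gives
$$
0\le BU=\gamma\,\pi(a)\big[-\dot q+(M-1)q\dot s\big].
$$
So $\log q-(M-1)s$ is nonincreasing, and $q_\zeta\le q_0e^{M-1}<1/M$ for $\zeta\ge0$. Hence $\bar U_\zeta\le1+(M-1)q_\zeta<2$. For $\zeta<0$ we have $\bar U_\zeta\le\bar U_0$, because $G^+_\zeta(1)\ge0$. ∎

With $\gamma=1$, this example has $P_0^\dagger P_0$ irreducible, so it meets the assumptions of [1, Thm. 2.3]. It also has $\bar U_0>1$, so part (i) applies with $x=b$. Consequently *the SPD can have finite escape time*, and that theorem must be read as holding on the interval of existence.

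### 4.3 A hypercycle within the SPD

In this subsection the indices $i,j$ are taken modulo $5$. For a pmf $f$ on these indices, define
$$
\Phi_j(f)=f_{j-1}-\sum_if_{i-1}f_i,\qquad F_j(f)=f_j\Phi_j(f),\qquad V(f)=\sum_jf_j\Phi_j(f)^2 .
$$
The equation $df/dt=F(f)$ is the elementary hypercycle with five species. The following result is from [9]: *this equation has a nonconstant, orbitally asymptotically stable periodic orbit $\Gamma$ in the open simplex.*

We need a standard robustness property of such an orbit.

**Lemma 4.1.** *There is a compact neighborhood $N$ of $\Gamma$ in the open simplex on which $V>0$, and a constant $\alpha>0$, with the following property. Any $C^1$ curve in $N$ that starts on $\Gamma$ and satisfies $\|df/dt-F(f)\|\le\alpha$ stays in the interior of $N$.*

*Proof.* The function $V$ vanishes only at equilibria. Hence we may take $N$ to be the closed $3\ell$-neighborhood of $\Gamma$ for small $\ell>0$.

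By asymptotic stability, there are $\ell'\in(0,\ell]$ and $T>0$ such that solutions starting within $\ell'$ of $\Gamma$ remain within $\ell$, and are within $\ell'/2$ at time $T$. By Gronwall's inequality, for small $\alpha$ a perturbed curve stays within $\ell'/2$ of the exact solution over any time interval of length at most $T$. By induction, the curve is within $\ell'$ of $\Gamma$ at multiples of $T$, and within $2\ell$ at all times. ∎

**The model.** The states are $a$, $b$, and five pairs $w_i,y_i$, with
$$
U(w_i)=0,\qquad U(y_i)=U(a)=1,\qquad U(b)=M .
$$
The graph has a loop at every state and, for all $i,j$, the edges
$$
a\to w_j,\qquad w_i\to y_i,\qquad y_i\to w_j,\qquad y_i\to b,\qquad b\to a .
$$
Let $W^*$ give weight $1$ to every edge and loop, except that
$$
W^*(y_i,w_{i+1})=1-\eta,\qquad W^*(y_i,y_i)=0 .
$$
Here $\eta\in(0,1)$ is a small constant.

Let $W$ be a nonnegative matrix near $W^*$ that vanishes off the graph. Consider
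$$
P(x,x')=W(x,x')g(x')/Wg(x), \tag{11}
$$
where $g$ is written, up to a scalar factor, in the coordinates
$$
g(w_i)=f_i,\qquad g(y_i)=\frac{r_if_i}{1-r_i},\qquad g(b)=\kappa,\qquad g(a)=\frac1{\varepsilon\kappa}.
$$
Here $f$ lies in the open simplex, $r_i\in(0,1)$, and $\kappa,\varepsilon>0$.

The nominal matrices will be of the form (11) with all $W(y_i,y_i)>0$. The SPD preserves this form and leaves $W$ unchanged. Normalize $H$ in (5) by $\sum_jf_jH(w_j)=0$, and put $J=\kappa H(a)$. Then
$$
\dot f_j=f_jH(w_j),\qquad \frac{d}{d\zeta}\log\kappa=H(b),\qquad \frac d{d\zeta}\log\varepsilon=-\frac J\kappa-H(b). \tag{12}
$$

The normalization and the eleven equations
$$
H(x)-P^\dagger PH(x)=\tilde U(x),\qquad x\ne a,
$$
form a square linear system in $J$ and $\{H(x):x\ne a\}$. We call it the *reduced system*.

**Lemma 4.2.** *The coefficients and right-hand side of the reduced system extend continuously to $\kappa,\varepsilon\ge0$ and $W(y_i,y_i)\ge0$. Moreover, $\bar U=1+O(\varepsilon)$, locally uniformly in the other variables.*

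*Proof.* By (11), the matrix $P$ extends continuously, with $1-P(a,a)=O(\varepsilon\kappa)$ and $P(b,b)=O(\varepsilon\kappa^2)$. We can write
$$
P(y_i,b)=\kappa c_i,\qquad P(a,w_j)=[1-P(a,a)]\,e_j,
$$
where $c_i$ and $e_j$ extend to continuous positive functions.

Let $\mathsf Y$ be the set of the ten states $w_i,y_i$, and let $m=\pi(\cdot\mid\mathsf Y)$. This pmf is invariant for the chain watched on $\mathsf Y$. The transition matrix of that chain is the restriction of $P$ to $\mathsf Y$, with $\kappa c_ie_j$ added to entry $(y_i,w_j)$. It remains irreducible on the extended domain, so $m$ extends continuously and is positive.

Put $\phi=\sum_im(y_i)c_i>0$. The balance equations at $a$ and $b$ give
$$
\pi(a)[1-P(a,a)]=\pi(b)P(b,a)=\pi(\mathsf Y)\,\kappa\phi .
$$
Hence $\pi(\mathsf Y)=O(\varepsilon)$ and $\pi(b)=O(\varepsilon\kappa)$, so that $\bar U=1+O(\varepsilon)$.

Outside row $a$, the nonzero entries of $P^\dagger$ are $P^\dagger(b,b)=P(b,b)$, the entries $m(x')P(x',x)/m(x)$ with $x,x'\in\mathsf Y$, and
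$$
P^\dagger(w_j,a)=\frac{\kappa\phi e_j}{m(w_j)},\qquad P^\dagger(b,y_i)=\frac{P(b,a)\,m(y_i)c_i}{\phi}.
$$
All of these are continuous.

It remains to consider the coefficient $P^\dagger P(x,a)/\kappa$ of $J$. It equals $\phi e_jP(a,a)/m(w_j)$ at $x=w_j$, zero at $x=y_i$, and $P(b,b)P(b,a)/\kappa=O(\varepsilon\kappa)$ at $x=b$. These are continuous as well. ∎

For $r\in(0,1)$, a *base point* is a parameter value with $W=W^*$, $r_i\equiv r$, $\kappa=\varepsilon=0$ and $f\in N$.

**Lemma 4.3.** *At each base point the reduced system is nonsingular. Its solution satisfies $J>0$ and, as $\eta\to0$,*
$$
rH(w_j)=\eta\,\Phi_j(f)+O(\eta^2),\qquad r[H(b)-(M-1)]=-\eta^2V(f)+O(\eta^3). \tag{13}
$$
*The error terms are uniform over $f\in N$ and do not depend on $r$.*

*Proof.* At a base point we have $e_j=f_j$, $c_i=1/(1-\eta f_{i+1})$ and $P(w_i,y_i)=r$. The matrix
$$
Q(i,j):=P(y_i,w_j)=c_i\big(1-\eta\,\mathbb I\{j=i+1\}\big)f_j
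$$
is stochastic and strictly positive. Let $\nu$ be its invariant pmf, and let $\bar c=\sum_i\nu_ic_i$. Then $m(y_i)=r\,m(w_i)$, and both are proportional to $\nu_i$.

Write $H_j=H(w_j)$. Since $P^\dagger(y_i,w_i)=1$ and $\tilde U(y_i)=0$, the equation at $y_i$ reads $(1-r)[H(y_i)-H_i]=0$. So $H(y_i)=H_i$, and the equations at $w_j$ and $b$ become
$$
r\big[(I-Q^\dagger Q)H\big]_j=r\bar cJ\,\frac{f_j}{\nu_j}-1,\qquad H(b)=M-1+\frac1{\bar c}\sum_i\nu_ic_i(QH)_i . \tag{14}
$$
Averaging the first equation against $\nu$ gives $r\bar cJ=1$. Since $Q^\dagger Q$ is irreducible, that equation and the normalization determine $(H_j)$ uniquely. The second equation then determines $H(b)$. This proves nonsingularity and $J>0$.

Invariance of $\nu$ gives $\nu_j/f_j=\bar c-\eta\nu_{j-1}c_{j-1}$. This shows first that $\nu=f+O(\eta)$, and then that
$$
\nu_j/f_j=1-\eta\Phi_j(f)+O(\eta^2).
$$
Let $1\otimes f$ be the matrix with every row equal to $f$. By the normalization, the first equation in (14) can be written
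$$
(I-Q^\dagger Q+1\otimes f)(rH)=f/\nu-1 .
$$
The matrix on the left is $I+O(\eta)$, which proves the first estimate in (13).

The normalization also gives $(QH)_i=-\eta c_if_{i+1}H_{i+1}$. Substituting in (14),
$$
r[H(b)-(M-1)]=-\eta^2\sum_jf_{j-1}f_j\Phi_j(f)+O(\eta^3).
$$
The sum equals $V(f)$, because $\sum_jf_j\Phi_j(f)=0$. ∎

**Proof of Theorem 2.3.** Four constants are chosen, in the order $\eta,r,\delta,\delta'$. Let $v=\min_NV>0$. By (12) and (13), we can fix $\eta$ so small that at every base point, and for every $r$,
$$
\|(r/\eta)\dot f-F(f)\|\le\alpha/2,\qquad H(b)\le M-1-\frac{\eta^2v}{2r}.
$$
Next fix $r$ so small that the last expression is at most $-2$.

Consider the compact parameter set
$$
\mathcal K=\big\{f\in N,\ \ \|W-W^*\|\le\delta,\ \ |r_i-r|\le\delta,\ \ 0\le\kappa,\varepsilon\le\delta\big\}.
$$
By Lemmas 4.2 and 4.3, for small $\delta$ the reduced system is nonsingular on $\mathcal K$. Its solution is continuous and bounded there, and $J$ is bounded away from zero. Decreasing $\delta$ if necessary, we may assume that $P(y_i,y_i)\le1/2$ on $\mathcal K$, and that the SPD satisfies
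$$
\|(r/\eta)\dot f-F(f)\|\le\alpha,\qquad \frac d{d\zeta}\log\kappa\le-1,\qquad \frac d{d\zeta}\log\varepsilon\le-1 \tag{15}
$$
while it is in $\mathcal K$. The last inequality follows from (12), since $J/\kappa\ge J/\delta$.

Now let $0<\delta'<\delta$. Take the nominal matrix (11) with
$$
f\in\Gamma,\qquad r_i=r,\qquad \kappa=\varepsilon=\delta',\qquad \|W-W^*\|<\delta',\qquad W(y_i,y_i)>0 .
$$
With $g$ fixed and $W$ varying, these matrices form a nonempty open set among the transition matrices on the graph.

For $\zeta\ge0$, and as long as the solution remains in $\mathcal K$, three facts hold.

1. By (15), $\kappa$ and $\varepsilon$ are at most $\delta'e^{-\zeta}$.

2. By (15) and Lemma 4.1, applied with $t=\eta\zeta/r$, the pmf $f$ stays in the interior of $N$.

3. The only predecessor of $y_i$ other than itself is $w_i$. Hence
$$
\frac{\pi(y_i)}{\pi(w_i)}=\frac{P(w_i,y_i)}{1-P(y_i,y_i)}=r_i+O(\delta').
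$$
By (7) and Lemma 4.2, the logarithmic derivative of this ratio is
$$
\frac{1-\bar U_\zeta}{1-P(y_i,y_i)}=O(\delta'e^{-\zeta}).
$$
On integrating, $r_i=r+O(\delta')$, with a constant that depends only on $\mathcal K$ and $M$. Choose $\delta'$ so small that this forces $|r_i-r|\le\delta/2$.

It follows that the solution never leaves $\mathcal K$.

Since $H(b)$ is bounded, $\kappa$ is bounded away from zero on bounded intervals of $\zeta$. So $H(a)=J/\kappa$, and with it all of $H$, is bounded on such intervals. The solution therefore exists for all $\zeta\ge0$.

Finally, $\varepsilon\to0$ gives $\bar U_\zeta\to1$, and $\bar U_\zeta$ is strictly increasing by Lemma 3.1. The range of the FRD is given by Theorem 2.1. ∎

This proof indicates why the two designs differ. At every $\zeta$ the SPD directs more flow toward $b$, in the sense that $B(b)>0$. It does so by raising $P(y_i,b)$ at the states $y_i$ that are currently well populated, and lowering it at the others. The population then rotates around the hypercycle, and in the long run every $P(y_i,b)$ tends to zero. In the FRD all transitions into $b$ share one factor, so they cannot be traded against each other.

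## 5 Conclusions

For a geometrically sampled load with an adjustable sampling rate and no exogenous randomness, passivity of the linearization costs no steady-state capacity. The FRD attains the full range, while the SPD can miss almost all of it. With a fixed sampling rate the loss can be unavoidable, so the choice between the two forms of sampling in [1] has consequences for capacity.

The full range is reached by letting loads wait for long periods in favorable states, and quality-of-service constraints will limit this in practice. Two questions are left open: whether rootedness can be removed from Theorem 2.1(iii), and whether the SPD can fail as in Theorem 2.3 when $U$ takes only two values.
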